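\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\par\vspace{.1in}\noindent\emph{\underline{#1}}.}

\title{Tilting Instead of Chaining:\\A Short Proof of the Guarantees for Testing Operational Suboptimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{RADAR} procedure of Zheng, Wiberg, and Zhu tests whether a decision remains nearly optimal after a distribution shift, when the preferences behind the decision are unobserved. How much theory does its analysis require? The original proof passes through eight lemmas and imports a Glivenko--Cantelli theorem and a maximal inequality for empirical processes. We prove the main theorem, on consistency and rate of convergence, from two short lemmas and without either import. We tilt the empirical error by a random linear function and add the observations one at a time. In expectation, each observation raises the maximum by at most a sum of second differences, and these telescope when the tilt is averaged. No covering numbers, chaining, symmetrization, or exponential inequalities are used. The proof works under the original assumptions, covers the same risk functionals, and loses no logarithmic factor. The guarantees for Type-I error and power follow in a few lines.
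\end{abstract}

\section{Introduction}

A decision tuned to one data distribution often stays in service under another. \citet{zwz} audit such a decision with \texttt{RADAR}, which infers the decision maker's preferences from old data, builds a challenger from new data, and compares the two decisions on a held-out sample. Their main theorem bounds the error of the resulting estimate of the optimality gap, and a companion theorem derives the level and power of a Wald test. The assumptions allow nonconvex and nonsmooth losses with only two moments. Our aim is \textit{an elementary and complete proof at this level of generality}. There are two obstacles.

First, the preference estimate and the challenger are both obtained by optimizing over data, so the sampling error of $N$ observations must be bounded at rate $N^{-1/2}$ uniformly in the parameters. The usual argument with a single net loses a logarithmic factor, even for bounded losses. The original proof cites a maximal inequality at this point, and the standard proofs of that inequality use chaining. This is the one deep step in the analysis.

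Second, the preferences are identified only up to a set. Their estimate need not converge, and the original proof uses four lemmas to carry its error to the new distribution.

Our proof has three parts. First, we prove the maximal inequality directly, by tilting (Lemma~\ref{lem:max}). Second, we measure the error as the distance to the interval of identified gaps. The preference error is then a Lipschitz function that vanishes on the identified set, and the main theorem follows from two chains of inequalities. Third, we obtain every testing guarantee from the position of this interval relative to the tolerance. The conclusions come out slightly stronger than the original ones: the rate holds in expectation at every sample size, and the guarantees with a margin need neither inverse stability nor a central limit theorem.

\head{Related Work}
The model, procedure, and guarantees are due to \citet{zwz}, and we know of no proof other than theirs. We keep their reduction to uniform sampling errors, which is standard for empirical risk minimization, and their observation that an imperfect challenger can only make the test conservative. The uniform $N^{-1/2}$ rate for Lipschitz families is classical. It follows from the entropy methods of \citet{dudley} and \citet{jain}; see \citet[Example~19.7 and Corollary~19.35]{vdv}. For stochastic programs, \citet{oliveira} prove finite-sample versions by chaining, \citet{kratschmer} treats risk-averse objectives, and \citet{liu} avoid metric entropy under convexity, which is not available here.

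The tilt comes from follow-the-perturbed-leader in online learning \citep{hannan,kalai}. The device of shifting a uniformly distributed cube appears in \citet{kalai}, and \citet{abernethy} analyze linear losses through the second-order behavior of the averaged maximum. \citet{agarwal} extend the algorithm to nonconvex Lipschitz losses, and \citet{suggala} obtain the optimal rate from monotonicity properties of the perturbed optimizers. Closest to our argument is the short treatment by \citet[Theorem~14.2 and Lemma~14.3]{hazan}, which also works with the optimal value of the perturbed problem. It is known that regret bounds yield probabilistic maximal inequalities \citep{rakhlin}. We therefore claim neither the perturbation idea nor the bound in Lemma~\ref{lem:max} as new. Our proof adapts the idea to a random Lipschitz modulus that is only square-integrable. It does so through the second-difference inequality \eqref{eq:step}, with no online algorithm and no comparison of successive optimizers.

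\section{Problem Setup}

A decision $z\in\mathcal Z$ incurs loss $f(z;X,\theta)$ in context $X$ under preference $\theta\in\Theta$. Its risk under a context distribution $\P$ is $R_\P(z,\theta)=\E_\P f(z;X,\theta)$. For a fixed deployed decision $z_0\in\mathcal Z$, define the \emph{saving} from switching to $z$ and the \emph{optimality gap} by
\[
S_\P(z,\theta)=R_\P(z_0,\theta)-R_\P(z,\theta),
\qquad
D_\P(\theta)=\max_{z\in\mathcal Z}S_\P(z,\theta)\ge0 .
\]
Thus $D_\P(\theta)$ is the quantity $\Delta(z_0;\theta,\P)$ of \citet{zwz}. We write $S_0,D_0$ under the baseline distribution $\P_0$, and $S_1,D_1$ under the target distribution $\P_1$. The deployed decision is optimal at baseline for an unknown $\theta^\star\in\Theta$, that is, $D_0(\theta^\star)=0$. The estimand is $\Delta^\star=D_1(\theta^\star)$, and the hypotheses at tolerance $\tau\ge0$ are
\[
H_0:\ \Delta^\star\le\tau\qquad\text{vs.}\qquad H_1:\ \Delta^\star>\tau .
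\]

\begin{remark}[General risks]
The appendix of \citet{zwz} allows any optimized certainty equivalent,
\begin{equation}\label{eq:oce}
R_\P(z,\theta)=\min_{c\in\mathcal M}\E_\P\big[c+\ell\big(f(z;X,\theta)-c\big)\big],
\end{equation}
where $\mathcal M\subset\R$ is nonempty and compact and $\ell:\R\to\R$ is $L_\ell$-Lipschitz. This class contains conditional value-at-risk, and the choice $\ell(y)=y$, $\mathcal M=\{0\}$ gives the expectation. We prove the main theorem for all of these risks at once.
\end{remark}

\section{Method and Main Results}

We recall the three steps of \texttt{RADAR} and then state its guarantees in the form that our proof gives.

\subsection{The Risk-Optimality Gap Test}

The data are three independent i.i.d.\ samples: $n$ contexts from $\P_0$, and two splits of sizes $m'$ and $m''$ from $\P_1$. The savings under their empirical distributions are $\widehat S_0$, $\widehat S_1'$, and $\widehat S_1''$, and the empirical gaps are marked in the same way. Ties below may be broken by any measurable rule.

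\head{Step 1: Estimating the Preference}
Choose $\hat\theta\in\argmin_{\theta\in\Theta}\widehat D_0(\theta)$.

\head{Step 2: Building the Benchmark}
Choose $\hat z_1\in\argmax_{z\in\mathcal Z}\widehat S_1'(z,\hat\theta)$. Equivalently, $\hat z_1$ minimizes the empirical risk on the first split.

\head{Step 3: Testing}
Estimate the gap by $\widehat\Delta=\widehat S_1''(\hat z_1,\hat\theta)$. Under expectation risk, this is the mean of $G_i=f(z_0;X_i,\hat\theta)-f(\hat z_1;X_i,\hat\theta)$ over the second split. Let $\hat\sigma$ be the sample standard deviation of the $G_i$, and let $q$ be the standard normal quantile of order $1-\alpha$. The Wald test rejects $H_0$ when
\begin{equation}\label{eq:test}
\widehat\Delta>\tau+q\,\hat\sigma/\sqrt{m''}.
\end{equation}

\subsection{Theoretical Guarantees}

\head{Regularity Conditions}
The conditions are those of \citet{zwz}: ($i$) compact decision and preference spaces (Assumption~\ref{ass:compact}); ($ii$) a loss with a square-integrable envelope and Lipschitz modulus (Assumption~\ref{ass:loss}); ($iii$) for the rate, local inverse stability with exponent $\kappa\ge1$ (Assumption~\ref{ass:stab}); and ($iv$) for the level at the boundary of the null, a conditional Lindeberg condition (Assumption~\ref{ass:clt}). Appendix~\ref{app:proofs} states them and contains all proofs. Limits are taken as $n,m',m''\to\infty$, and $a_n=n^{-1/(2\kappa)}$.

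\begin{definition}[Identified interval]
Let $\Theta_{\rm inv}=\{\theta\in\Theta:D_0(\theta)=0\}$, and let $\underline\Delta_{\rm inv}$ and $\overline\Delta_{\rm inv}$ be the infimum and supremum of $D_1$ on this set. Put $I=[\underline\Delta_{\rm inv},\overline\Delta_{\rm inv}]$, and let $\delta_{\rm inv}$ be the length of $I$.
\end{definition}

Since $\theta^\star\in\Theta_{\rm inv}$, we have $\Delta^\star\in I$. The main theorem says that $\widehat\Delta$ approaches this interval.

\begin{theorem}[Consistency and rate]\label{thm:rate}
Let the risk have the form \eqref{eq:oce}, and let Assumptions~\ref{ass:compact} and~\ref{ass:loss} hold. Then
\[
\big(|\widehat\Delta-\Delta^\star|-\delta_{\rm inv}\big)_+\le\dist(\widehat\Delta,I)=o_p(1),
\]
so $\widehat\Delta$ is consistent when $\delta_{\rm inv}=0$. If Assumption~\ref{ass:stab} also holds, there is a constant $K$, independent of the sample sizes, such that
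\[
\E\dist(\widehat\Delta,I)\le K\big(a_n+(m')^{-1/2}+(m'')^{-1/2}\big).
\]
In particular, $\big(|\widehat\Delta-\Delta^\star|-\delta_{\rm inv}\big)_+=O_p\big(n^{-1/(2\kappa)}+(m')^{-1/2}+(m'')^{-1/2}\big)$.
\end{theorem}

The behavior of the test is then governed by the position of $I$ relative to $\tau$.

\begin{theorem}[Validity and power]\label{thm:test}
Consider the test \eqref{eq:test} for expectation risk, under Assumptions~\ref{ass:compact} and~\ref{ass:loss}.
\begin{enumerate}
\item[(a)] The rejection probability tends to $0$ if $\overline\Delta_{\rm inv}<\tau$, and to $1$ if $\underline\Delta_{\rm inv}>\tau$.
\item[(b)] Suppose also that Assumptions~\ref{ass:stab} and~\ref{ass:clt} hold and that $\sqrt{m''}\,a_n\to0$. If $\overline\Delta_{\rm inv}\le\tau$, then $\limsup\Pr\{\mathrm{reject}\ H_0\}\le\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:test} contains every assertion of the original testing theorem, because $I\subseteq[\Delta^\star-\delta_{\rm inv},\Delta^\star+\delta_{\rm inv}]$. For $\eta>0$, part (a) covers the alternative $\Delta^\star\ge\tau+\delta_{\rm inv}+\eta$ and the separated null $\Delta^\star\le\tau-\delta_{\rm inv}-\eta$; the latter is the fixed-margin null when $\delta_{\rm inv}=0$. Part (b) covers the whole null $\Delta^\star\le\tau$ when $\delta_{\rm inv}=0$. Applied with $\tau+\bar\delta_{\rm inv}$ in place of $\tau$, where $\bar\delta_{\rm inv}\ge\delta_{\rm inv}$, it also gives the level of the sensitivity-adjusted test.

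\section{Discussion and Future Work}

Table~\ref{tab:compare} compares the two proofs of the main theorem. Ours uses only Fubini's theorem, the inequalities of Markov and Jensen, and compactness. It never uses independence between the three samples, and it needs only a first moment of the envelope. Lindeberg's central limit theorem enters only in Theorem~\ref{thm:test}(b), where Lindeberg's condition is a hypothesis. Tilting has one cost: the constant in Lemma~\ref{lem:max} is linear in the dimension, whereas chaining gives its square root. This does not affect the theorems, in which the dimension is fixed. Since the proof adds one observation at a time, it may also be useful for monitoring dependent data streams.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Uniform convergence & One lemma, citing a Glivenko--Cantelli theorem & No separate step\\
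Maximal inequality & Cited & Proved in Lemma~\ref{lem:max}\\
Uniform rate & One lemma & Lemma~\ref{lem:saving}\\
Preference error & Four lemmas & \eqref{eq:pref} and compactness\\
Benchmark, evaluation & Two lemmas & \eqref{eq:bench} and \eqref{eq:master}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:rate}.}
\label{tab:compare}
\end{table}

\appendix
\section{Theoretical Proofs}\label{app:proofs}

We state the assumptions, bound the sampling errors, and then prove the two theorems.

\paragraph{Notation.}
The risk is \eqref{eq:oce}, except in statements about the Wald test. Let $\mu=S_1(\hat z_1,\hat\theta)$ be the population saving of the challenger. With maxima over $\mathcal Z\times\Theta$, the three sampling errors are
\[
\varepsilon_0=\max|\widehat S_0-S_0|,\qquad
\varepsilon'=\max|\widehat S_1'-S_1|,\qquad
\varepsilon''=\max|\widehat S_1''-S_1| .
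\]

\subsection{Assumptions}

\begin{assumption}[Compactness]\label{ass:compact}
Each of $\mathcal Z$ and $\Theta$ is a compact set in a Euclidean space.
\end{assumption}

\begin{assumption}[Regularity of the loss]\label{ass:loss}
The loss is measurable in $x$. Almost surely under $\P_0$ and $\P_1$, it is continuous in $(z,\theta)$ and satisfies
\[
|f(z;x,\theta)|\le F(x),\qquad
|f(z;x,\theta)-f(z';x,\theta')|\le L(x)\big(\|z-z'\|+\|\theta-\theta'\|\big),
\]
where $F,L\ge0$ are square-integrable under both distributions.
\end{assumption}

By continuity, it suffices to check these bounds on a countable dense set of arguments. One null set therefore serves for all arguments, and we discard it. A Lipschitz bound is preserved by taking expectations, minima, and maxima. Hence $R_\P$, $S_\P$, and $D_\P$ are Lipschitz for each of our population and empirical distributions, and all extrema above are attained.

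\begin{assumption}[Local inverse stability]\label{ass:stab}
For some $C,\beta>0$ and $\kappa\ge1$, we have $\dist(\theta,\Theta_{\rm inv})\le C\,D_0(\theta)^{1/\kappa}$ whenever $D_0(\theta)\le\beta$.
\end{assumption}

Under expectation risk, the $G_i$ are conditionally i.i.d.\ with mean $\mu$ given $(\hat\theta,\hat z_1)$. Let $\sigma^2$ be their conditional variance, and put $Y_i=(G_i-\mu)/\sigma$ when $\sigma>0$.

\begin{assumption}[Conditional Lindeberg condition]\label{ass:clt}
Both $\sigma$ and $1/\sigma$ are $O_p(1)$, the ratio $\hat\sigma/\sigma$ tends to $1$ in probability, and for every $\eta>0$,
\[
\E\big[Y_1^2\,\mathbf 1\{|Y_1|>\eta\sqrt{m''}\}\,\big|\,\hat\theta,\hat z_1\big]\xrightarrow{p}0 .
\]
\end{assumption}

\subsection{Lemmas and Theorems}

\begin{lemma}[Maximal inequality by tilting]\label{lem:max}
Let $T\subseteq[-r,r]^k$ be nonempty and compact, and let $X,X_1,\dots,X_N$ be i.i.d. Suppose that $h(t,x)$ and $\lambda(x)\ge0$ are measurable in $x$, that $\E\lambda(X)^2\le\Lambda^2$ with $0<\Lambda<\infty$, and that
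\[
\E h(t,X)=0,\qquad |h(t,x)-h(s,x)|\le\lambda(x)\|t-s\|_\infty\qquad\text{for all } s,t\in T\text{ and all }x .
\]
Then $\E\max_{t\in T}\sum_{i=1}^N h(t,X_i)\le2kr\Lambda\sqrt N$.
\end{lemma}

\begin{proof}
For $u\in\R^k$ and $0\le i\le N$, define the tilted maximum
\[
H_i(u)=\max_{t\in T}\big\{u\cdot t+h(t,X_1)+\dots+h(t,X_i)\big\}.
\]
It is measurable, being a supremum over a countable dense set. It is integrable, since $|h(t,x)|\le|h(t_0,x)|+2r\lambda(x)$ for any fixed $t_0\in T$. We must bound $\E H_N(0)$.

\emph{Adding one observation.} Fix $i\ge1$, $u$, and $X_1,\dots,X_{i-1}$. Write $H=H_{i-1}$, and fix a point $s$ attaining $H(u)$. Put $\lambda=\lambda(X_i)$, and let $v$ range over the signed coordinate vectors $\pm e_1,\dots,\pm e_k$. The Lipschitz bound gives $h(t,X_i)\le h(s,X_i)+\max_v\lambda v\cdot(t-s)$. Inserting this in $H_i(u)$ and exchanging the two maxima, we get
\[
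H_i(u)-H(u)\le h(s,X_i)+\max_v\big[H(u+\lambda v)-H(u)-\lambda v\cdot s\big].
\]
Each bracket is nonnegative, because $s$ is a candidate in the maximum defining $H(u+\lambda v)$. We may therefore replace the maximum over $v$ by the sum, in which the terms $\lambda v\cdot s$ cancel in pairs. The term $h(s,X_i)$ has mean zero, as $s$ does not depend on $X_i$. Writing $\E_i$ for the expectation over $X_i$ alone, we obtain
\begin{equation}\label{eq:step}
\E_iH_i(u)-H(u)\le\E_i\sum_{j=1}^k\big[H(u+\lambda e_j)-2H(u)+H(u-\lambda e_j)\big].
\end{equation}

\emph{Averaging the tilt.} Fix $\lambda$, $j$, and all coordinates of $u$ except $y=u_j$. Put $\phi(y)=H(u+\lambda e_j)-H(u)$. Since $|t_j|\le r$ on $T$, we have $|\phi|\le r\lambda$. The $j$th summand in \eqref{eq:step} is $\phi(y)-\phi(y-\lambda)\ge0$, and for any $b>0$ its average telescopes:
\[
\frac1{2b}\int_{-b}^{b}\big[\phi(y)-\phi(y-\lambda)\big]\,dy
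=\frac1{2b}\Big(\int_{b-\lambda}^{b}\phi-\int_{-b-\lambda}^{-b}\phi\Big)\le\frac{r\lambda^2}{b}.
\]
Let $U$ be uniform on $[-b,b]^k$ and independent of the sample. By Fubini's theorem, \eqref{eq:step} gives
\[
\E H_i(U)-\E H_{i-1}(U)\le kr\Lambda^2/b .
\]

\emph{Summing.} Clearly $H_0(U)\le krb$. The function $H_N$ is convex and $\E U=0$, so Jensen's inequality gives
\[
\E H_N(0)\le\E H_N(U)\le krb+Nkr\Lambda^2/b .
\]
Take $b=\Lambda\sqrt N$.
\end{proof}

\begin{lemma}[Sampling errors]\label{lem:saving}
Under Assumptions~\ref{ass:compact} and~\ref{ass:loss}, there is a constant $K_0$, independent of the sample sizes, such that $\E\varepsilon_0\le K_0/\sqrt n$, $\E\varepsilon'\le K_0/\sqrt{m'}$, and $\E\varepsilon''\le K_0/\sqrt{m''}$.
\end{lemma}

\begin{proof}
Let $\widehat\P$ be the empirical distribution of $N$ draws from $\P\in\{\P_0,\P_1\}$. Choose $k$ and $r$ with $T=\mathcal Z\times\Theta\times\mathcal M\subseteq[-r,r]^k$. For $t=(z,\theta,c)\in T$, put $g(t,x)=c+\ell(f(z;x,\theta)-c)$. This function is integrable in $x$, and it is Lipschitz in $t$ for $\|\cdot\|_\infty$ with the square-integrable modulus $B=1+L_\ell+2\sqrt k\,L_\ell L$. Apply Lemma~\ref{lem:max} to $h=\pm(g-\E_\P g)$, with $\lambda=B+\E_\P B$ and $\Lambda=2(\E_\P B^2)^{1/2}$. For $W(t)=\E_{\widehat\P}\,g(t,X)-\E_\P\,g(t,X)$, the two bounds add up to
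\[
\E\big[\max W-\min W\big]\le4kr\Lambda/\sqrt N .
\]
Minimizing over $c$ in $\E_\P g+\min W\le\E_{\widehat\P}\,g\le\E_\P g+\max W$ shows that every value of $R_{\widehat\P}-R_\P$ lies in $[\min W,\max W]$. Every value of $S_{\widehat\P}-S_\P$ is a difference of two such values, so $\max|S_{\widehat\P}-S_\P|\le\max W-\min W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The first inequality holds because $I$ contains $\Delta^\star$ and has length $\delta_{\rm inv}$. Taking maxima over $z$ gives $|\widehat D_0-D_0|\le\varepsilon_0$ and $|\widehat D_1'-D_1|\le\varepsilon'$. By the choice of $\hat\theta$ and $\hat z_1$, and since $D_0(\theta^\star)=0$,
\begin{gather}
D_0(\hat\theta)\le\widehat D_0(\hat\theta)+\varepsilon_0\le\widehat D_0(\theta^\star)+\varepsilon_0\le2\varepsilon_0,\label{eq:pref}\\
D_1(\hat\theta)\ge\mu\ge\widehat S_1'(\hat z_1,\hat\theta)-\varepsilon'=\widehat D_1'(\hat\theta)-\varepsilon'\ge D_1(\hat\theta)-2\varepsilon'.\label{eq:bench}
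\end{gather}
Put $\psi(\theta)=\dist(D_1(\theta),I)$, a bounded Lipschitz function that vanishes on $\Theta_{\rm inv}$. Since $|\widehat\Delta-\mu|\le\varepsilon''$, \eqref{eq:bench} gives
\begin{equation}\label{eq:master}
\dist(\widehat\Delta,I)\le\psi(\hat\theta)+2\varepsilon'+\varepsilon''.
\end{equation}
Lemma~\ref{lem:saving} bounds the last two terms in mean, and hence in probability. It remains to bound $\psi(\hat\theta)$.

For consistency, fix $\eta>0$. The continuous function $D_0$ is positive on the compact set $\{\psi\ge\eta\}$, so it is at least some $\gamma>0$ there. By \eqref{eq:pref} and Lemma~\ref{lem:saving},
\[
\Pr\{\psi(\hat\theta)\ge\eta\}\le\Pr\{2\varepsilon_0\ge\gamma\}\to0 .
\]

For the rate, note that $\psi\le K_1D_0^{1/\kappa}$ on all of $\Theta$ for some constant $K_1$. Where $D_0\le\beta$, this follows from Assumption~\ref{ass:stab}, since $\psi$ is Lipschitz and vanishes on $\Theta_{\rm inv}$. Where $D_0>\beta$, it holds because $\psi$ is bounded. By \eqref{eq:pref}, Jensen's inequality, and Lemma~\ref{lem:saving},
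\begin{equation}\label{eq:psi}
\E\psi(\hat\theta)\le K_1(2\E\varepsilon_0)^{1/\kappa}\le K_1(2K_0)^{1/\kappa}a_n .
\end{equation}
Taking expectations in \eqref{eq:master} proves the bound in mean, and Markov's inequality gives the $O_p$ form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(a) Since $|G_i|\le2F(X_i)$, we have $\E\hat\sigma^2\le8\,\E_{\P_1}F^2$ for $m''\ge2$. The threshold in \eqref{eq:test} therefore tends to $\tau$ in probability. Both claims now follow from $\dist(\widehat\Delta,I)=o_p(1)$.

(b) By Assumption~\ref{ass:clt}, $1/\hat\sigma=O_p(1)$; in particular, $\hat\sigma>0$ with probability tending to one. Put $Z=\sqrt{m''}(\widehat\Delta-\mu)/\hat\sigma$. By \eqref{eq:bench}, $\mu\le D_1(\hat\theta)\le\overline\Delta_{\rm inv}+\psi(\hat\theta)\le\tau+\psi(\hat\theta)$. Rejection therefore implies
\[
Z+\sqrt{m''}\,\psi(\hat\theta)/\hat\sigma>q .
\]
By \eqref{eq:psi}, the second term is $O_p(\sqrt{m''}\,a_n)=o_p(1)$. So it suffices to show that $Z\Rightarrow\mathcal N(0,1)$.

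Lindeberg's theorem \citep[Proposition~2.27]{vdv} states that $N^{-1/2}\sum_{i\le N}Y_{N,i}\Rightarrow\mathcal N(0,1)$ if each row is i.i.d.\ with mean $0$ and variance $1$, and $\E[Y_{N,1}^2\mathbf 1\{|Y_{N,1}|>\eta\sqrt N\}]\to0$ for all $\eta>0$. Every subsequence of sample sizes has a further subsequence along which, almost surely, $\sigma>0$ eventually and the limit in Assumption~\ref{ass:clt} holds for all rational $\eta>0$. Along it, Lindeberg's theorem applies conditionally on $(\hat\theta,\hat z_1)$, and bounded convergence removes the conditioning. Hence $(m'')^{-1/2}\sum_iY_i\Rightarrow\mathcal N(0,1)$ along the whole sequence. Multiplying by $\sigma/\hat\sigma\xrightarrow{p}1$ gives $Z\Rightarrow\mathcal N(0,1)$.
\end{proof}

\end{document}
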